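# Maximal Attraction Basins in a Family of Multiscale Spherical Glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large an attraction basin can be in a glass with exponentially many metastable states. We construct mixed spherical spin models, with even interaction degrees that depend on the system size $N$, whose configurational entropy per spin takes any prescribed positive value. With high probability the ground state and its mirror image nevertheless attract all but an exponentially small part of phase space under gradient flow. No state is planted. The ground state is separated by a gap from the other minima and is joined continuously to that of the two-spin model. The degrees are very large, and the proof gives no bound on them.

## I. Introduction

The number of metastable states of a glass says how many places a relaxing system can stop, but not how likely it is to stop in each. A single state might collect most initial conditions even when it has exponentially many competitors. It is easy to design such a funnel around a chosen configuration. It is less clear that one can arise from random couplings that favor no configuration.

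Chandra and Ioffe [1] raised this question for a spherical model with two-spin and three-spin couplings of weights $x$ and $1-x$. At $x=0$, mean-field dynamics predicts exponentially small basins [2]. From numerical solutions of the dynamical equations, they argued that for $x$ above about $1/2$ the largest basin is only polynomially small, although the entropy stays extensive. They attributed this basin to a state that descends from the two-spin ground state and, for $x$ near $1$, lies below the other minima by a gap. Here we prove that such a state exists in a different family of spherical models, and that its basin is asymptotically as large as symmetry allows.

Let $s$ be a unit vector in $\mathbb R^N$ and put $n=N-1$. A mixed spherical model has energy per spin

$$H=\sum_{p\ge2}\sqrt{\xi_p}\,h_p,\qquad h_p(s)=n^{-1/2}\sum_{i_1,\dots,i_p}J_{i_1\dots i_p}s_{i_1}\cdots s_{i_p},\tag{1}$$

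with independent standard Gaussian couplings. Its mixture is the polynomial $\xi(q)=\sum\xi_pq^p$. We write $N_s$ for the number of local minima. For a minimum $s^*$, we write $\mathcal P(s^*)$ for the fraction of the sphere that converges to it under the spherical gradient flow $\dot s=-\nabla H$. Time goes to infinity at fixed $N$.

By the Kac–Rice formula, the mean number of critical points of each index depends only on $N$ and the ratio $B=\xi''(1)/\xi'(1)$. For fixed $B>1$, Auffinger and Ben Arous [3, Lemma 1 and Corollary 1.1] found

$$\lim_{N\to\infty}\frac1N\ln\mathbb EN_s=\Sigma(B)=\frac12\ln B-\frac{B-1}{B+1}>0.\tag{2}$$

The model of [1] has $B=2-x$.

For every $B>1$ we construct $N$-dependent even mixtures whose typical entropy equals (2) and whose two ground states $\pm s^*$ each have $\mathcal P\ge\frac12-\sqrt Ne^{-N}$. No even Hamiltonian can exceed $\frac12$. We also show that the typical entropy can be lowered to any value in $[0,\Sigma(B))$ without changing $B$. The models consist of a two-spin term and many weak terms acting on widely separated length scales. This roughness is statistically the same everywhere on the sphere. It breaks the two-spin saddles into exponentially many minima, yet it does not split the ground state even once.

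The closest earlier work concerns the spiked matrix–tensor model. There, mean counts and dynamical equations indicate that gradient flow finds a planted signal in the presence of spurious minima [4]. A strong external field also produces a dominant state, but it does so by removing the other minima [5]. For a fixed mixture without field, Langevin dynamics does not reach a minimum with a uniformly gapped Hessian in times independent of $N$ [6]. Typical and mean counts of deep critical points are known to agree for pure and certain nearly pure models [7]. We know of no earlier proof that a macroscopic basin can coexist with extensive entropy in a rotation-invariant Gaussian model.

Several of our ingredients are borrowed. Fyodorov and Bouchaud studied the thermodynamics of landscapes built from separated scales [8]. A single step of our construction is the particle in a random well of [9]. The counting argument is the truncated second moment method for branching random walks [10].

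In Section II we reduce the multiscale landscape to a branching process of Hessians. Section III states the theorems and derives them from two properties of this process, and Section IV discusses their scope. The two properties are proved in Appendices I and II.

## II. The Approach

We add interactions one at a time and follow the critical points. Near a critical point with Hessian $A$, an interaction of very high degree looks like a stationary field added to a quadratic form.

For $\kappa>0$, let $V$ be the centered Gaussian field on $\mathbb R^n$ with

$$\mathbb EV(u)V(u')=\gamma^2e^{-|u-u'|^2/2},\qquad\gamma^2=\kappa/n .$$

Its Hessian $W=\nabla^2V(0)$ satisfies

$$\mathbb EW_{ij}W_{kl}=\gamma^2(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}).\tag{3}$$

Thus $W$ has the law of a GOE matrix plus an independent Gaussian multiple of the identity.

The *children* of an invertible symmetric matrix $A$ are the critical points $u$ of

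$$f(u)=\tfrac12u\cdot Au+V(u),$$

each carrying its Hessian $A_u=A+\nabla^2V(u)$. Given step sizes $\kappa_1,\dots,\kappa_K$, we obtain a branching process by giving each member of generation $j-1$ an independent field with parameter $\kappa_j$.

A step from $A>0$ is *adiabatic* if $A$ has exactly one child, and this child is joined to the origin by a continuous path of nondegenerate local minima of $\frac12u\cdot Au+\theta V(u)$, $0\le\theta\le1$.

We use four elementary facts. First, for any measurable $\phi\ge0$,

$$\mathbb E\sum_{\text{children }u}\phi(V(u+\cdot))=\mathbb E\left[\frac{|\det(A+W)|}{|\det A|}\,\phi(V)\right].\tag{4}$$

To see this, sum $\phi(V(u+\cdot))$ over the solutions of $u+A^{-1}\nabla V(u)=y$. By stationarity the mean does not depend on $y$. Integrating over a unit cube of $y$ and applying the area formula gives (4).

In particular, the children are almost surely nondegenerate and finite in number. By iteration, the mean number of lineages of length $j$ from $A_0$ with a given property $E$ is

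$$\mathbb E\left[\frac{|\det A_j|}{|\det A_0|};\,E\right],\qquad A_j=A_0+\sum_{i\le j}\nabla^2V_i(0),\tag{5}$$

where the $V_i$ are independent.

Second, $\nabla V(u)=o(|u|)$ almost surely, so $\nabla f$ has the same topological degree as $u\mapsto Au$:

$$\sum_{\text{children }u}\operatorname{sign}\det A_u=\operatorname{sign}\det A.\tag{6}$$

Third, we have the classical identities [11]

$$\mathbb E\det(A+W)=\det A,\qquad\mathbb E\operatorname{tr}\operatorname{adj}(A+W)=\operatorname{tr}\operatorname{adj}A.\tag{7}$$

Indeed, (3) is symmetric under $j\leftrightarrow l$, while $\partial^2\det/\partial A_{ij}\partial A_{kl}$ is antisymmetric. The generator of the Gaussian convolution therefore annihilates the determinant. The second identity follows by differentiating along $A+zI$.

Fourth, for $\gamma\le1$ and large $n$,

$$\mathbb P\Big(\max_{1\le k\le3}\ \sup_{|u|\le1}\|\nabla^kV(u)\|>n\Big)\le e^{-cn^2}.\tag{8}$$

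Here $\|\cdot\|$ is the operator norm. Dudley's bound shows that the mean of the supremum is $O(\sqrt n)$, and Gaussian concentration gives the tail [12]. Throughout, $c$ and $C$ are positive constants that may change from line to line.

We now return to the sphere. Let $H_0$ be a random smooth even function that is almost surely Morse. With new independent couplings and even degrees $p_j>B+1$, set

$$H_j=H_{j-1}+\sqrt{c_j}\,h_{p_j},\qquad c_j=\frac{\kappa_j}{p_j(p_j-1-B)}.\tag{9}$$

Step $j$ adds exactly $\kappa_j$ to $\xi''(1)-B\xi'(1)$.

Identify antipodal points, and call the nearest critical point of $H_{j-1}$ the parent of a critical point of $H_j$. Adiabatic steps on the sphere are defined as before, using $H_{j-1}+\theta\sqrt{c_j}h_{p_j}$. We compare this genealogy with the branching process whose roots are the Hessians at the critical points of $H_0$.

**Lemma 1.** *Fix $N$, the steps $\kappa_1,\dots,\kappa_K$ and $\eta>0$. Let $E$ be an event determined by the family forest and the indices of its members, possibly intersected with the event that all steps descending from a chosen root are adiabatic. Let $\mathbb P(E)$ be its probability in the branching process. There are even degrees $p_1<\dots<p_K$ such that, with probability at least $\mathbb P(E)-\eta$, the following all hold:*

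- *$E$ occurs on the sphere;*
- *$\|H_K-H_0\|_{C^1}\le\eta$;*
- *every critical point of $H_K$ is within $\eta$ of its ancestor.*

*Proof.* In this proof constants may depend on $N$. Consider first one step from a fixed even Morse function $F$, with critical points $\pm z_i$ and Hessians $A^i$. Let $U_p$ be the added term, and use the charts $u\mapsto\exp_{z_i}(u/\sqrt p)$.

As $p\to\infty$, the function $p(F-F(z_i))$ converges to $\frac12u\cdot A^iu$. The covariance of $pU_p$ converges to that of $V$ within each chart. It converges to zero between charts, because $|z_i\cdot z_k|<1$. These limits hold locally uniformly with all derivatives. Hence the rescaled fields converge jointly in law in $C^3_{\rm loc}$ to independent copies of $V$. We take a coupling in which the convergence is almost sure.

Next we confine the critical points. The norm $|\nabla F|$ is at least a constant times the distance to the critical set. The region at distance between $k/\sqrt p$ and $(k+1)/\sqrt p$ from this set is covered by $Ck^n$ balls of radius $1/\sqrt p$. On each ball, $\sqrt p\sup|\nabla U_p|$ has a Gaussian tail, uniformly in $p$. So the probability of a critical point of $F+U_p$ beyond distance $M/\sqrt p$ is at most $\sum_{k\ge M}Ck^ne^{-ck^2}$, which vanishes as $M\to\infty$. The same covering gives $\|U_p\|_{C^1}\to0$ in probability.

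By the implicit function theorem, with probability tending to one the critical points of $F+U_p$ correspond bijectively to the children of the $A^i$, and their Hessians converge. A compact path of nondegenerate minima also persists.

To iterate, let $\pi_j$ be the probability that the branching process fulfils the remaining requirements of $E$, given the forest up to generation $j$ and the Hessians in that generation. For almost every field, the children vary continuously under small changes of the parent, and an adiabatic step stays adiabatic. Backward induction and Fatou's lemma show that $\pi_j$ is lower semicontinuous in the Hessians.

On the sphere, let $\Gamma_j$ indicate that the first $j$ steps are adiabatic where required, and that each has $C^1$ norm and displacements at most $\eta/K$. The one-step result and Fatou's lemma give

$$\liminf_{p_j\to\infty}\mathbb E[\Gamma_j\pi_j]\ge\mathbb E[\Gamma_{j-1}\pi_{j-1}].$$

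Choose $p_1,p_2,\dots$ in turn so that each step loses at most $\eta/K$. ∎

## III. Results

"With high probability" means with probability tending to one as $N\to\infty$.

**Theorem 1.** *Fix $B>1$. There are deterministic mixtures*

$$\xi_N(q)=\tfrac12q^2+\sum_{j=1}^{n^2}c_jq^{p_j},\qquad\xi_N''(1)=B\,\xi_N'(1),$$

*with coefficients and even degrees depending on $N$, for which the following hold with high probability.*

*(a) The entropy is $\ln N_s=N\Sigma(B)+o(N)$.*

*(b) There are exactly two global minima $\pm s^*$, and every initial state with $s\cdot s^*\ge e^{-N}$ flows to $s^*$. In particular,*
$$\mathcal P(s^*)=\mathcal P(-s^*)\ge\tfrac12-\sqrt N\,e^{-N}.$$

*(c) Every other critical point has $H\ge H(s^*)+N^{-7/10}$.*

*(d) When the terms are switched on one at a time in order of degree, $s^*$ is joined to a ground state of the two-spin term by a continuous path of nondegenerate local minima.*

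Since $H$ is the energy per spin, the gap in (c) diverges in extensive units. For $B=2-x$ with $0\le x<1$, the mean number of critical points of every index is exactly that of the model of [1]. The next theorem shows that (a) cannot be inferred from these means.

**Theorem 2.** *Fix $B>1$ and $0\le S<\Sigma(B)$. There are even polynomial mixtures $\xi_N$, depending on $N$, with $\xi_N''(1)=B\xi_N'(1)$, such that with high probability $\ln N_s=NS+o(N)$ and (b) and (c) hold. For $S=0$ they can be chosen so that, with high probability, there are exactly $2N$ critical points.*

We start from the two-spin term $Q=h_2/\sqrt2=\frac12s\cdot Gs$. Here $G$ is an $N\times N$ GOE matrix with off-diagonal variance $1/n$. Let $\lambda_0<\dots<\lambda_n$ be its eigenvalues. The critical points of $Q$ are the eigenvectors $\pm e_i$, with Hessians $\operatorname{diag}(\lambda_k-\lambda_i)_{k\ne i}$.

Fix $\epsilon=1/100$. We need two known facts.

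* **(R1)** For every $D$, with probability $1-O(n^{-D})$, we have $\|G\|\le2+n^{-3/5}$, and the eigenvalue counting function of $G$ differs everywhere by at most $n^{\epsilon/2}$ from $n$ times the semicircle distribution function [13].
* **(R2)** With high probability $\lambda_1-\lambda_0\ge n^{-2/3-\epsilon}$. Indeed, $n^{2/3}(\lambda_1-\lambda_0)$ converges in law to an almost surely positive variable [14].

For Theorem 1 we take

$$T=B-1,\qquad K=n^2,\qquad\kappa_1=n^{-3/4},\qquad\kappa_2=\dots=\kappa_K=\frac{T-\kappa_1}{K-1}.\tag{10}$$

The first step is large enough to shatter a saddle, whose Hessian has eigenvalue spacing of order $1/n$ near zero. It is too small to split the ground state, where the spacing is of order $n^{-2/3}$. The later steps let the fragments multiply.

**Proposition 1.** *In the branching process with steps (10), with high probability all steps descending from $e_0$ are adiabatic.*

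**Proposition 2.** *In the same process, for every $\delta>0$, with high probability generation $K$ has at least $e^{n(\Sigma(B)-\delta)}$ positive definite members.*

*Proof of Theorem 1.* Proposition 2 remains true with some sequence $\delta_N\to0$. Apply Lemma 1 to the intersection of the events in the two propositions, with $H_0=Q$ and $\eta=e^{-2N}$. Since $\sum\kappa_j=B-1$, the mixture of $H=H_K$ has ratio $B$.

This gives the lower bound in (a). The upper bound follows from (2) and Markov's inequality.

With high probability, $e_0$ has a single descendant $s^*$, and every other critical point except $-s^*$ lies within $\eta$ of some $\pm e_k$ with $k\ge1$. Their energies are $\lambda_0/2+O(\eta)$ and $\lambda_k/2+O(\eta)$ respectively. By (R2), the global minima are $\pm s^*$ and (c) holds. Concatenating the adiabatic steps gives (d).

For (b), put $m=s\cdot e_0$. Along the flow, when $m\ge0$,

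$$\dot m\ge(s\cdot Gs-\lambda_0)m-\eta\ge(\lambda_1-\lambda_0)(1-m^2)m-\eta .$$

The right side is strictly positive on the interval $\frac12e^{-N}\le m\le\frac12$. An initial state with $s\cdot s^*\ge e^{-N}$ has $m\ge\frac12e^{-N}$, so it reaches the cap $\{m\ge\frac12\}$ and stays there. The flow of a Morse function converges to a critical point, and the only one in the cap is $s^*$. Finally, the density of $s\cdot s^*$ under the uniform measure is at most $\sqrt N$. ∎

*Proof of Theorem 2.* If $S>0$, let $H_0$ be the Hamiltonian of Theorem 1 for the ratio $B'<B$ with $\Sigma(B')=S$. If $S=0$, let $H_0=Q$. Let $\xi$ be its mixture. Fix $N$, put $T=B\xi'(1)-\xi''(1)>0$, and take $K$ equal steps $\kappa_j=T/K$.

For a root $A_0$, consider lineages stopped when their index first changes. By (5) their mean number is

$$\mathbb E\big[|\det A_\tau|;\ \tau\le K\big]\big/|\det A_0|,$$

where $\tau$ is the first change of index of the walk. Realize the walk by sampling a matrix Brownian motion on $[0,T]$. The determinant vanishes at some time between steps $\tau-1$ and $\tau$. Hence $|\det A_\tau|$ is at most the modulus of continuity of the determinant path at scale $T/K$. By dominated convergence the mean tends to zero as $K\to\infty$.

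There are finitely many roots. So for large $K$, with probability at least $1-1/N$, no lineage changes index. By (6), every member then has exactly one child.

Apply Lemma 1 with $\eta=e^{-2N}$. The new mixture has ratio $B$, and with high probability the number of critical points of each index is that of $H_0$. The proof of (b) and (c) above applies with $2\eta$ in place of $\eta$. ∎

## IV. Discussion

Among mixed spherical models with size-dependent mixtures, extensive entropy does not force the basin of the ground state to be small. The polynomially small fraction proposed in [1] can be raised to $\frac12-o(1)$, and the critical overlap needed to return to the ground state can be exponentially small. The gap and the continuous connection to the two-spin solution are realized as well.

The mechanism is the cancellation (7). Critical points are counted with the weight $|\det|$. Near a saddle the determinant changes sign constantly, and the mean of its absolute value grows. Along a line of minima the weight is the determinant itself, which is a martingale. It suppresses paths that approach an instability, so the ground state survives a perturbation whose Hessian is of order one.

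The construction has clear limits. The degrees are chosen by successive limits at fixed $N$, and we have no bound on them. The Hamiltonian is exponentially close to the two-spin model in $C^1$. Its extra minima are therefore extremely shallow, and they do not affect the limiting free energy. Our theorems neither confirm nor exclude the proposed critical point of the $2+3$ family. We also leave open whether fewer and larger steps than (10) destroy the large basin, which would give a transition within the multiscale family.

## Appendix I

Here we prove Proposition 1. For $A>0$, write $a=\operatorname{tr}A^{-1}$ and $b=\|A^{-1}\|\le a$. Call a child *regular* if

$$\|A^{-1/2}(A_u-A)A^{-1/2}\|<\tfrac12 .$$

Regular children are positive definite. If all children are regular, (6) shows that there is exactly one.

**Lemma 2.** *There are absolute constants $c_0,c,C$ such that the following holds when $\gamma^2ab\le c_0$. With $\Delta=Ce^{-c/(\gamma b)^2}$, the mean number of irregular children is at most $\Delta$, and*

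$$\mathbb E\sum_{\text{regular }u}\operatorname{tr}A_u^{-1}\le(1+\Delta)\,a.\tag{11}$$

*Proof.* Let $X=A^{-1/2}WA^{-1/2}$. By (3), both $\operatorname{Var}\operatorname{tr}X$ and $\mathbb E\operatorname{tr}X^2$ are at most $3\gamma^2a^2$. The covariance operator of $X$, for the Frobenius inner product, has norm at most $3\gamma^2ab$. For small $c_0$, Cauchy–Schwarz and Gaussian integration therefore give

$$\mathbb EY\le e^{C\gamma^2a^2},\qquad Y=\exp(2\operatorname{tr}X+\operatorname{tr}X^2).$$

Apply $(1+x)^2\le e^{2x+x^2}$ and $2x+x^2\ge-1$ to the eigenvalues of $X$. This gives $\det(I+X)^2\le Y$ and $\|\operatorname{adj}(I+X)\|^2\le eY$.

Chevet's inequality [12] gives $\mathbb E\|X\|\le C\gamma\sqrt{ab}\le\frac14$. For a unit vector $w$, the variance of $w\cdot Xw$ is at most $3\gamma^2b^2$. By Gaussian concentration, $\mathbb P(\|X\|\ge\frac12)\le e^{-c/(\gamma b)^2}$. Since $\gamma^2a^2\le c_0^2/(\gamma b)^2$, another use of Cauchy–Schwarz yields, for small $c_0$,

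$$\mathbb E\big[\sqrt{eY};\ \|X\|\ge\tfrac12\big]\le\Delta .$$

By (4), this bounds the mean number of irregular children. By (4) and (7), the left side of (11) equals

$$\frac{\mathbb E[\operatorname{tr}\operatorname{adj}(A+W);\ \|X\|<\frac12]}{\det A}=a-\mathbb E\big[\operatorname{tr}(A^{-1}\operatorname{adj}(I+X));\ \|X\|\ge\tfrac12\big],$$

which is at most $a+a\Delta$. ∎

**Lemma 3.** *If in addition $\gamma\le1$, $b\le n^{5/4}$ and $n$ is large, then with probability at least $1-n^6\Delta-e^{-n}$ the step is adiabatic and its child is regular.*

*Proof.* Apply Lemma 2 to $\theta V$ for each $\theta\in n^{-6}\mathbb Z\cap(0,1]$. Except with probability $n^6\Delta$, all children at all these values are regular.

Cover the ball of radius $n^3$ by $e^{O(n\ln n)}$ unit balls. By (8), except with probability $e^{-n}$, the first three derivatives of $V$ have norm at most $n$ throughout this ball.

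Continue the critical point $u(\theta)$ from $u(0)=0$, and put $X(\theta)=\theta A^{-1/2}\nabla^2V(u(\theta))A^{-1/2}$. As long as $\|X(\theta)\|\le\frac34$ and $u$ remains in the ball, the Hessian is at least $A/4$ and

$$|u|\le bn\le n^{9/4},\qquad|u'|\le4bn,\qquad\|X'\|\le b(n+4bn^2)\le5n^{9/2}.$$

So $u$ cannot leave the ball. Also $\|X\|<\frac12$ at each grid point, so $\|X\|$ cannot reach $\frac34$ before the next one. The path therefore extends to $\theta=1$. ∎

*Proof of Proposition 1.* The root has $b_0\le n^{2/3+\epsilon}$ by (R2). By (R1), $\lambda_0\le-2+Cn^{-2/3+\epsilon}$, so at most $Cnx^{3/2}+Cn^{2\epsilon}$ eigenvalues lie within $x$ of $\lambda_0$. Summation by parts gives

$$a_0\le Cn+Cn^{2\epsilon}b_0\le Cn .$$

At the first step $\gamma^2=n^{-7/4}$. Thus $\gamma^2a_0b_0\le Cn^{-1/12+\epsilon}$ and $(\gamma b_0)^{-2}\ge n^{1/3}$. At later steps $\gamma^2\le Cn^{-3}$, so $a\le n^{5/4}$ implies $\gamma^2b^2\le\gamma^2ab\le Cn^{-1/2}$. In both cases the lemmas apply, with $\Delta\le\Delta_*=Ce^{-cn^{1/3}}$.

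Follow the line of $e_0$, writing $a_j$ for the trace of the inverse Hessian in generation $j$. Stop if a step fails the conclusion of Lemma 3, and in that case set $a_j=0$. Stop also if $a_j>n^{5/4}$.

The first kind of stop has probability at most $K(n^6\Delta_*+e^{-n})\to0$. By (11), the stopped value of $a_j$ has mean at most $(1+\Delta_*)^Ka_0\le Cn$. The second kind of stop therefore has probability at most $Cn^{-1/4}$. ∎

## Appendix II

Here we prove Proposition 2 by counting descendants of a single saddle. We begin with a bound on pairs of siblings. For a child $u$, write $X_u=\operatorname{tr}(A_u-A)/n$.

**Lemma 4.** *Let $\kappa\le1$, $|\mu|\le n$ and $0<d_0<d_1$. For $d>0$ put $k=e^{-d^2/2}$ and $\sigma^2=2\gamma^2(1-k)/d^2$, and let $y=y(d)>0$ be continuous. Then*

$$\mathbb E\!\!\sum_{d_0\le|u-u'|\le d_1}\!\frac{e^{\mu(X_u+X_{u'})}}{|\det A_u\det A_{u'}|}\le\frac{Cn}{|\det A|}\int_{d_0}^{d_1}\mathbb E\,\frac{e^{\mu^2\gamma^2(1+k)+y^2/(2\sigma^2)}}{|\det(A+\zeta+iy)|}\,\frac{\mathrm dd}{d}.\tag{12}$$

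*The sum is over ordered pairs of children, and $\zeta$ is a real Gaussian with mean $2\mu\gamma^2k+O(\gamma^2)$ and variance $2\gamma^2k$.*

*Proof.* In the two-point Kac–Rice formula [11], the determinants cancel. Put $w=u-u'$, use stationarity, and integrate over $u'$. The left side becomes

$$\frac1{|\det A|}\int_{d_0\le|w|\le d_1}\mathbb E\big[e^{\mu(X_w+X_0)}\big]\,\rho_w(-Aw)\,\mathrm dw .$$

Here $X_w=\operatorname{tr}\nabla^2V(w)/n$, and $\rho_w$ is the density of $D=\nabla V(w)-\nabla V(0)$ under the law tilted by $e^{\mu(X_w+X_0)}$. Differentiating the covariance of $V$ gives, for $|w|=d$,

$$\begin{aligned}\operatorname{Var}(X_w+X_0)&=2\gamma^2(1+k)+O(\gamma^2/n),\\ \operatorname{Cov}(D)&=2\gamma^2(1-k)I+2\gamma^2k\,ww^{\mathsf T},\\ \operatorname{Cov}(D,X_w+X_0)&=2\gamma^2k\,\frac{n+2-d^2}{n}\,w .\end{aligned}$$

So the exponential moment is at most $Ce^{\mu^2\gamma^2(1+k)}$. Under the tilt, $D$ has the law of $\zeta w+d\sigma g$, with $g$ an independent standard Gaussian vector.

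Pass to polar coordinates and put $M=A+\zeta$. The radial measure becomes $\mathrm dd/d$. The angular integral is

$$\int_{|x|=1}\frac{e^{-|Mx|^2/(2\sigma^2)}}{(2\pi\sigma^2)^{n/2}}\le n\int_{|x|\le1}\frac{e^{-|Mx|^2/(2\sigma^2)}}{(2\pi\sigma^2)^{n/2}}\le\frac{n\,e^{y^2/(2\sigma^2)}}{\det(M^2+y^2)^{1/2}}.$$

For the last inequality, insert the factor $e^{y^2(1-|x|^2)/(2\sigma^2)}\ge1$ and extend the integral to $\mathbb R^n$. ∎

**Determinants.** Let $t_j=\kappa_1+\dots+\kappa_j$. Call an $n\times n$ symmetric matrix *$t$-rigid* if two conditions hold. Its norm is at most $2\sqrt{1+t}+n^{-1/2}$, and its eigenvalue counting function is everywhere within $n^\epsilon$ of $n$ times the semicircle distribution function of variance $1+t$.

Let $\Psi(t,z)$ be the integral of $\ln|x+z|$ against this semicircle law. It is $1$-Lipschitz in $z\in\mathbb C$, and

$$\Psi(t,r)=\frac12\ln(1+t)+\frac{r^2}{4(1+t)}-\frac12\qquad\text{for real }|r|\le2\sqrt{1+t}.$$

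If $M$ is $t$-rigid with $t\le T$, and $\|(M+z)^{-1}\|\le n^{20}$, then

$$\ln|\det(M+z)|=n\Psi(t,z)+O(n^{2\epsilon}).\tag{13}$$

This follows by integrating $\ln\max(|x+z|,n^{-20})$ by parts. Its variation on a fixed bounded interval is $O(\ln n)$, uniformly in $z$.

**The target path.** We count lineages whose mean eigenvalue follows $v(2+t)$. Their growth exponent will be

$$\Lambda(t)=\Psi(t,v(2+t))-\Psi(0,2v)-v^2t/2 .$$

Take first $v=v_0=2\sqrt B/(1+B)<1$. Then $v(2+t)\le2\sqrt{1+t}$ on $[0,T]$, with equality only at $T$, and

$$\Lambda=\tfrac12(\ell-v^2\sinh\ell),\qquad\ell=\ln(1+t).$$

This is concave in $\ell$, vanishes at $t=0$, and equals $\Sigma(B)$ at $t=T$. Hence $\Lambda(t)\ge\Sigma(B)t/T$.

For $v$ near $v_0$, the formula still holds on $[0,T/2]$, and $\Lambda$ is jointly continuous in $(t,v)$ on the rest of the interval. We can therefore fix $v\in(v_0,1)$ with

$$\Lambda(t)\ge ct\quad(0\le t\le T),\qquad\Lambda(T)>\Sigma(B)-\delta/2.\tag{14}$$

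Constants may now depend on $B$ and $v$. Write $\Psi_j=\Psi(t_j,v(2+t_j))$. By scaling and the Lipschitz bound, $|\Psi_j-\Psi_{j-1}|\le C\kappa_j$.

**The root.** Let $A_0$ be the Hessian at $e_i$, where $i$ is the integer part of $n$ times the semicircle mass below $-2v$. Decompose the walk in (5) as $A_j=A_j^\circ+r_jI$, with $A_j^\circ$ traceless. By (3), $r_j-r_0$ is a Gaussian walk of variance $t_j/n'$, where $n'=n^2/(n+2)$. Given $A_0$, it is independent of the traceless parts.

Averaged over $G$, the matrix $A_j^\circ$ is the traceless part of a principal minor of an $N\times N$ matrix whose spectrum has the law of that of $\sqrt{1+t_j}\,G$. By (R1), interlacing and the Gaussian tail of the trace, $A_j^\circ$ is $t_j$-rigid with probability $1-O(n^{-D})$ for every $D$.

By Markov's inequality, with high probability $G$ has the following properties: $A_0^\circ$ is $0$-rigid, $r_0=2v+O(n^{\epsilon-1})$, and the conditional probability that some $A_j^\circ$ is not $t_j$-rigid is at most $n^{-5}$. Fix such a $G$.

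Applying (13) to $A_0+in^{-20}$ gives

$$|\det A_0|\le e^{n\Psi_0+Cn^{2\epsilon}}.\tag{15}$$

Consequently

$$m_j:=\frac{e^{n\Psi_j-nv^2t_j/2}}{|\det A_0|}\ge e^{n\Lambda(t_j)-Cn^{2\epsilon}}.\tag{16}$$

**Admissible lineages.** Put $\omega_j=n^\epsilon\sqrt{nt_j}$ for $1\le j<K$, and $\omega_K=n^{2\epsilon}$. Every $\omega_j$ is at least $n^{2\epsilon}$. A lineage is *admissible* if at each of its generations $j\ge1$:

1. $A_j^\circ$ is $t_j$-rigid;
2. $\|A_j^{-1}\|\le n^{10}$;
3. $|r_j-r_0-vt_j|\le\omega_j/n$;
4. the first three derivatives of the field have norm at most $n$ on the unit ball about the child.

Let $Z$ count admissible lineages of length $K$. Since $v(2+T)>2\sqrt{1+T}$, each ends in a positive definite matrix. Along an admissible lineage, (13) gives

$$|\det A_j|=e^{n\Psi_j+O(\omega_j)}.\tag{17}$$

**First moment.** Tilt the law of the walk so that $r$ has drift $v$. The original law has density

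$$\exp\big(-n'v(r_K-r_0)+n'v^2T/2\big)$$

with respect to the tilted one. On condition 3 this equals $e^{-nv^2T/2+O(\omega_K)}$.

Under the tilt, condition 3 at $j=K$ has probability at least $cn^{-1/2}$. All the other conditions fail with total probability $O(n^{-5})$:

- Condition 1 is unaffected by the tilt.
- Condition 2 fails at a given $j$ with probability at most $2n^{-8}$, because $r_j$ has density at most $n$ and is independent of $A_j^\circ$.
- Condition 3 fails at a given $j<K$ with probability at most $2e^{-cn^{2\epsilon}}$.
- Condition 4 fails with probability at most $e^{Cn-cn^2}$, by (8) and Cauchy–Schwarz.

Thus (5) and (17) give

$$\mathbb EZ\ge m_Ke^{-Cn^{2\epsilon}}.\tag{18}$$

The same change of measure, applied before and after step $j$, gives two upper bounds. The mean number of admissible lineages of length $j$ is at most $m_je^{C\omega_j}$. Each has on average at most

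$$(m_K/m_j)\,e^{C\omega_j}\tag{19}$$

admissible continuations to generation $K$.

**Second moment.** We classify pairs of lineages by the step at which they separate. After that step their continuations are conditionally independent. By conditions 2 and 4 and Taylor's formula, admissible siblings are at distance at least $n^{-11}$.

*Separation at a step $j\ge2$.* An admissible child of an admissible parent satisfies $|u|=|A_{j-1}^{-1}\nabla V(u)|\le n^{11}$. Apply Lemma 4 with $d_0=n^{-11}$, $d_1=2n^{11}$, $\mu=0$ and $y=\sigma\ge n^{-20}$. By (13) and the Lipschitz bound,

$$|\det(A_{j-1}+\zeta+iy)|^{-1}\le e^{-n\Psi_{j-1}+n|\zeta|+C\omega_{j-1}}.$$

Also $\mathbb Ee^{n|\zeta|}\le C$, because $n\gamma\to0$. By (17), the mean number of pairs of admissible children of this parent is at most

$$e^{2n(\Psi_j-\Psi_{j-1})+C\omega_{j-1}}\le e^{C'\omega_{j-1}}.$$

We have $m_j/m_{j-1}=e^{O(1)}$ and $nt_{j-1}\ge n^{1/4}$. By (14), (16) and (19), these pairs contribute to $\mathbb EZ^2$ at most

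$$m_{j-1}(m_K/m_j)^2e^{C\omega_{j-1}}\le m_K^2\,e^{-cnt_{j-1}+Cn^\epsilon\sqrt{nt_{j-1}}}\le m_K^2e^{-n^{1/5}}.\tag{20}$$

*Separation at step 1, at distance at most $\ln n$.* Put $L=n\kappa_1=n^2\gamma^2=n^{1/4}$. In this range $\gamma^2/\ln^2n\le\sigma^2\le\gamma^2$. Apply Lemma 4 with

$$\mu=nv,\qquad y=n\sigma^2\sqrt{1-v^2}.$$

The point $2v$ lies inside the support of the semicircle, where $\Psi(0,\cdot)$ is smooth up to the real axis from above. Together with the Lipschitz bound, this gives

$$\Psi(0,2v+\zeta+iy)=\Psi_0+v\zeta+\sqrt{1-v^2}\,y+O(\zeta^2+y^2)$$

for all real $\zeta$ and $y\ge0$. Here $ny^2\le1$ and $n\gamma^2\to0$. Gaussian integration gives

$$\mathbb Ee^{-nv\zeta+Cn\zeta^2}\le C'e^{-v^2Lk}.$$

This cancels the $k$-dependent part of $e^{\mu^2\gamma^2(1+k)}=e^{v^2L(1+k)}$. By (13), the expectation inside the integral in (12) is therefore at most

$$\exp\Big(v^2L-n\Psi_0-\tfrac12(1-v^2)n^2\sigma^2+Cn^{2\epsilon}\Big).$$

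For an admissible child, $\mu X_u=v^2L+O(\omega_1)$. So by (17), each admissible pair contributes at least $e^{2v^2L-2n\Psi_1-C\omega_1}$ to the sum in (12). Using (15), the mean number of such pairs is at most

$$m_1^2\exp(-cL/\ln^2n+C\omega_1).$$

Since $\omega_1=n^{1/8+\epsilon}$, the bound (19) shows that they also contribute at most $m_K^2e^{-n^{1/5}}$ to $\mathbb EZ^2$.

*Separation at step 1, at distance $d>\ln n$.* For a first-generation matrix $A$ obeying conditions 1–3, let $g(A)$ be its mean number of admissible continuations. Otherwise put $g(A)=0$.

The first and second derivatives of $V$ at a point form a Gaussian vector with at most $n^2$ distinct coordinates and covariance at least $\gamma^2I$. Normalize this vector to have identity covariance. The cross-covariance between the two points then has norm at most $Cn^2d^4e^{-d^2/2}\le n^{-10}$. Under condition 4, each normalized vector has squared length at most $n^5$. On this set, the joint density is at most $1+o(1)$ times the product of the marginals, uniformly in the two points.

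By the Kac–Rice formula, these pairs contribute at most

$$(1+o(1))\Big(\mathbb E\sum_ug(A_u)\Big)^2 .$$

The mean in parentheses exceeds $\mathbb EZ$ only through children that violate condition 4. By (4), (8), (17) and (19), the excess is at most $m_Ke^{Cn-cn^2}=o(\mathbb EZ)$.

Adding the diagonal term and the three classes of pairs, we obtain

$$\mathbb EZ^2\le\mathbb EZ+(1+o(1))(\mathbb EZ)^2+Km_K^2e^{-n^{1/5}}=(1+o(1))(\mathbb EZ)^2,$$

by (16) and (18). Chebyshev's inequality gives $Z\ge\frac12\mathbb EZ$ with high probability. By (14), (16) and (18), this is at least $e^{n(\Sigma(B)-\delta)}$, which proves Proposition 2. ∎

## References

1. P. Chandra and L. B. Ioffe, *Distribution of attraction basins in a family of simple glasses*, arXiv:cond-mat/9909381.
2. A. Barrat and S. Franz, J. Phys. A **31**, L119 (1998).
3. A. Auffinger and G. Ben Arous, Ann. Probab. **41**, 4214 (2013).
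4. S. Sarao Mannelli, F. Krzakala, P. Urbani and L. Zdeborová, arXiv:1902.00139; S. Sarao Mannelli, G. Biroli, C. Cammarota, F. Krzakala and L. Zdeborová, arXiv:1907.08226.
5. D. Belius, J. Černý, S. Nakajima and M. Schmidt, arXiv:2104.06345; B. Huang and M. Sellke, arXiv:2308.09677.
6. B. Huang and M. Sellke, arXiv:2501.06427, Theorem 1.3.
7. E. Subag, Ann. Probab. **45**, 3385 (2017); G. Ben Arous, E. Subag and O. Zeitouni, arXiv:1804.10573.
8. Y. V. Fyodorov and J.-P. Bouchaud, arXiv:0711.4006.
9. Y. V. Fyodorov, Phys. Rev. Lett. **92**, 240601 (2004); G. Ben Arous, P. Bourgade and B. McKenna, arXiv:2105.05051.
10. Z. Shi, *Branching Random Walks*, Lecture Notes in Mathematics 2151 (Springer, 2015).
11. R. J. Adler and J. E. Taylor, *Random Fields and Geometry* (Springer, 2007), Ch. 11; J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields* (Wiley, 2009), Ch. 6.
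12. R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).
13. L. Erdős, H.-T. Yau and J. Yin, Adv. Math. **229**, 1435 (2012).
14. J. Ramírez, B. Rider and B. Virág, J. Amer. Math. Soc. **24**, 919 (2011).
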